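# Design-Based Inference for Spatial Experiments under Unlimited Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on spatial spillovers ordinarily requires interference to die out with distance. Spillovers that travel through markets need not do so. We replace restrictions on interference with the law of supply, together with a bound on the monetary stakes of treating one node. Any node may then affect any location, by any amount and in either direction. We show that if the experimenter adds a small payment of random size, the Horvitz–Thompson estimator recovers the average marginalized effect of the resulting experiment at rate $N^{-1/4}$. Finite-sample confidence intervals require no bandwidth or dependency graph. We determine the minimax risk for every design with equal treatment probabilities, up to factors that depend only on that probability and on the overlap of the averaging regions. When the regions are disjoint, no such design, no payment rule of the same size, and no estimator improves on $N^{-1/4}$. Without the payment, no estimator is uniformly consistent. We also give one-sided confidence bounds, with a root-$N$ margin, for the effect of the unmodified program.

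## 1 Introduction

Suppose that an agency pays a random half of the villages in a region to keep their forest, and later maps forest cover across the region. The experiment of Jayachandran et al. (2017) is of this kind. The agency wants to know how much forest was saved and how much clearing moved elsewhere. Clearing moves through markets for timber, land and labor. A payment in one village can redirect a trader and change prices far away. It can also tip a decision, such as whether to operate a mill, that alters the entire map.

Wang, Samii, Chang and Aronow (2020) describe such spillovers by the *average marginalized effect* (AME). This is the effect of treating a node on outcomes at a given distance, averaged over the assignments of the other nodes. Randomization alone gives an unbiased estimator. Their consistency and coverage results need more: interference must vanish beyond some distance or decay quickly enough, and the analyst must choose a cutoff. Some condition is unavoidable, because the usual estimators can fail to converge under any design when interference is unrestricted (Sävje, Aronow and Hudgens, 2021). Yet the reach of interference is part of what the experiment is meant to discover.

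We show that a condition on incentives can replace the condition on reach. We assume that outcomes obey the law of supply and that the stakes of treating one node are at most $B$. If the treatment is a payment and the allocation maximizes surplus, the experimenter knows $B$. The experimenter adds a supplementary payment of random size, at most $\sigma\le B/2$ per node. Under Bernoulli assignment of $N$ nodes whose averaging regions have bounded overlap, the minimax mean squared error for the AME is then of order

$$
\min\Big\{1,\ \frac{B}{\sigma\sqrt N}\Big\},
$$

and the ordinary Horvitz–Thompson estimator attains it. This is a special case of our main result, Proposition 4, which gives the minimax risk for arbitrary designs with equal treatment probabilities.

Three lines of work are closest to ours. The first obtains consistency by limiting interference, through sparsity (Sävje et al., 2021), decay (Leung, 2022), or anonymous interactions on a random graph (Li and Wager, 2022). Recent minimax theories also start from a restriction on who affects whom (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Choi (2021) allows arbitrary interference, but targets contrasts in attributable effects and notes that marginalized effects may not be estimable. We keep the marginalized effect and allow a complete dependency graph.

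The second line studies experiments in equilibrium (Wager and Xu, 2021; Munro, Wager and Xu, 2021; Bright, Delarue and Lobel, 2022; Liao and Kroer, 2024). These papers specify a market mechanism and pass to a large-market limit. The first two use small price perturbations to estimate derivatives. We need no limit economy, unique equilibrium or bound on the number of prices. Our perturbation serves to make the estimator concentrate.

Third, we borrow an idea from the theory of spin glasses. Adding a small random multiple of an observable to a Hamiltonian forces that observable to concentrate (Ghirlanda and Guerra, 1998; Panchenko, 2013, Chapter 3). The proof there differentiates a convex free energy, and the exponent $1/4$ is familiar as an upper bound. Our argument needs no objective function and applies to dependent assignments. To our knowledge, this argument, its use for causal inference, and the matching lower bound are new.

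We first set out the framework, with a toy example. We then state the assumptions and main results, followed by extensions. Proofs are in the appendix.

## 2 Setting

There are $N$ intervention nodes and a finite set $\mathcal X$ of outcome cells. An assignment is a vector $z\in\{0,1\}^N$, and the design is the distribution of the random assignment $Z$. We write $|z-z'|$ for the number of nodes at which two assignments differ, and $\operatorname{dist}(z,A)=\min_{z'\in A}|z-z'|$.

The experimenter can also announce a *payment map* $\pi$ from a set $\mathcal P\subset\mathbb R^{\mathcal X}$. It pays $\pi_x$ per unit of outcome in cell $x$. Negative entries are reductions from a baseline price. The potential outcomes $Y(z,\pi)=(Y_x(z,\pi))_{x\in\mathcal X}$ are fixed, and the experiment reveals one such vector.

For a distance $d$, the circle average around node $i$ is

$$
\mu_i(Y;d)=\sum_x w_{ix}(d)\,Y_x,\qquad w_{ix}(d)\ge0,\quad \sum_x w_{ix}(d)=1.
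$$

The weights may describe a circle, a ring, a disk or the node's own polygon. Nodes may be placed in any way, and their averaging regions may overlap.

As a toy example, let each node be one parcel, with $Y_i=1$ if its forest survives. Conservation costs the owner 1, and a treated owner receives 2 for it. A mill earns $N/2$ if every parcel is cleared and nothing otherwise. Let $N_1$ be the number of treated nodes. If the region maximizes its surplus, then $Y=z$ when $N_1>N/2$, and $Y=0$ when $N_1<N/2$. Under fair coin flips the difference in means is 1 or 0, each with probability near one half, however large $N$ is.

## 3 Defining a marginal spatial effect with payments

A *payment rule* is a function $\varphi:\{0,1\}^N\to\mathcal P$ fixed before $Z$ is drawn. The observed outcome is $Y=Y(Z,\varphi(Z))$. Define

$$
\mathrm{AME}(d;\varphi)=\frac1N\sum_{i=1}^N\Big\{\mathrm E[\mu_i(Y;d)\mid Z_i=1]-\mathrm E[\mu_i(Y;d)\mid Z_i=0]\Big\},
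$$

with expectations over $Z$ alone. Under Bernoulli assignment, this is the AME of Wang et al. for the program that includes the payments. Under other designs it is the analogous contrast of Hudgens and Halloran (2008).

Our proposal uses a simple family of rules. Let $p$ be the treatment probability and $d_1,\dots,d_L$ the distances of interest. For $\theta\in\mathbb R^L$, the *supplement* is

$$
\varphi_\theta(z)=\sum_{l=1}^L\theta_l\,W(z;d_l),\qquad W_x(z;d)=\sum_{i=1}^N(z_i-p)\,w_{ix}(d).
\tag{1}
$$

It raises the price of the circle average at distance $d_l$ by $(1-p)\theta_l$ around each treated node and lowers it by $p\theta_l$ around each control node. We write $\mathrm{AME}(d;\theta)$ for $\mathrm{AME}(d;\varphi_\theta)$. The unmodified program corresponds to $\theta=0$.

In the toy example, a small supplement on the parcels themselves gives $Y=z$ when $(1+\theta/2)N_1>N/2$. One node can still change the whole map. But once $|\theta|\gg N^{-1/2}$, the design rarely produces an assignment near the tipping point, and the estimator is close to $\mathrm{AME}(0;\theta)$. In general there may be many tipping points at unknown positions, so we draw $\theta$ at random. The example also shows that the supplement can change the estimand. Section 6.1 treats the effect at $\theta=0$.

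## 4 Inferential assumptions

**C1 (Equal probabilities).** $\Pr(Z_i=1)=p\in(0,1)$ for all $i$. We write $v=p(1-p)$.

**C2 (Bounded outcomes).** $Y_x(z,\pi)\in[0,1]$, and $Y_x(z,\cdot)$ is Borel measurable.

**C3 (Law of supply with bounded stakes).** For all $z,z'$ and all $\pi,\pi'\in\mathcal P$,

$$
\big\langle Y(z,\pi)-Y(z',\pi'),\ \pi-\pi'\big\rangle\ \ge\ -B\,|z-z'|.
$$

For $z=z'$, C3 is the textbook law of supply: in aggregate, quantities do not move against their prices (Mas-Colell, Whinston and Green, 1995, Chapter 5). Each switched node may offset this tendency by $B$ units of money. Two broad classes of economies satisfy the condition.

**Proposition 1 (Sufficient conditions).** *C3 holds in each of the following cases, however ties or multiple equilibria are resolved.*

*(i) Efficient economies. $Y(z,\pi)$ maximizes $U(y,z)+\langle\pi,y\rangle$ over a feasible set that does not depend on $\pi$. The maximum $\Pi(z,\pi)$ changes by at most $B/2$ when one node is switched.*

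*(ii) Monotone games. $Y=Y(z,\pi)$ satisfies $\langle g(Y,z)+\pi,\,y-Y\rangle\le0$ for all $y\in[0,1]^{\mathcal X}$. The marginal payoffs $g$ satisfy $\langle g(y,z)-g(y',z),y-y'\rangle\le0$ and $\|g(y,z)-g(y,z')\|_1\le B|z-z'|$.*

Case (i) requires no convexity, smoothness or locality of $U$. It covers spatial price equilibria (Samuelson, 1952) with any number of goods, as well as efficient allocations with fixed costs and indivisibilities. If treatment pays a village $b$ times its share of surviving forest, then $B=2b$, whatever the technology and trade network. Case (ii) uses a weak form of the condition of Rosen (1965) and allows inefficient equilibria.

C3 places no restriction on interference in the unmodified experiment. Given any table $Y^0(z)\in[0,1]^{\mathcal X}$, take

$$
U(y,z)=-\frac{B}{2|\mathcal X|}\,\|y-Y^0(z)\|_2^2,\qquad y\in[0,1]^{\mathcal X}.
\tag{2}
$$

This is an efficient economy with $Y(z,0)=Y^0(z)$.

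The last assumption is under the experimenter's control.

**C4 (Random supplement).** The rule is $\varphi_\theta$, where $\theta$ is uniform on $[-\sigma,\sigma]^L$ and independent of $Z$. The set $\mathcal P$ contains all the resulting payment maps.

The supplement costs at most $L\sigma$ per node.

## 5 Estimation and inference

We use the Horvitz–Thompson estimator,

$$
\widehat\tau_{\rm HT}(d)=\frac1N\sum_{i=1}^N\Big(\frac{Z_i}{p}-\frac{1-Z_i}{1-p}\Big)\mu_i(Y;d)=\frac{\langle W(Z;d),Y\rangle}{Nv}.
\tag{3}
$$

Under C1 it is unbiased for $\mathrm{AME}(d;\varphi)$ for each rule $\varphi$. Its precision depends on the design through

$$
\Psi(u)=\max_{A:\ \Pr(Z\in A)\ge1/2}\ \mathrm E\Big[\min\Big\{1,\ \frac{u\operatorname{dist}(Z,A)}{N}\Big\}\Big].
$$

This is an integrated form of the concentration function of the design (Ledoux, 2001). It is small when a typical assignment can be moved into any likely set by switching a small share of the nodes.

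**Proposition 2 (Risk and coverage).** *Under C1–C4, let $K=B+(L+1)\sigma$. For every $N$ and every $l$,*

$$
\mathrm E\Big[\big(\widehat\tau_{\rm HT}(d_l)-\mathrm{AME}(d_l;\theta)\big)^2\Big]\le\frac{8}{v^2}\,\Psi(K/\sigma).
$$

*The intervals*

$$
\widehat\tau_{\rm HT}(d_l)\pm\frac1v\sqrt{\frac{8L\,\Psi(K/\sigma)}{\alpha}},\qquad l=1,\dots,L,
$$

*cover all $L$ effects with probability at least $1-\alpha$. Expectations and probabilities are over both $\theta$ and $Z$.*

Any upper bound on $\Psi$ may be used in the intervals.

**Proposition 3 (Designs).**

*(i) Under Bernoulli assignment, $\Psi(u)\le u\sqrt{v/N}$. Under complete randomization, overall or independently within strata, $\Psi(u)\le u/\sqrt N$.*

*(ii) Every design satisfying C1 has $\Psi(u)\ge\frac{3v}{64}\min\{1,\frac u4\sqrt{v/N}\}$.*

For the designs in (i), with $B$, $L$, $p$ and $\sigma$ fixed, the error and the interval length are $O(N^{-1/4})$. Consistency needs only $\sigma\sqrt N\to\infty$, so the cost per node can vanish. Neither node spacing nor homophily in treatment effects is required.

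The Hajek estimator, which is the difference in means, differs from (3) by at most $|N_1/N-p|/v$ if the mean of an empty arm is set to zero. It therefore has the same rate under these designs.

We now show that Proposition 2 is sharp for each design. Fix one distance $d$, write $W(z)=W(z;d)$, and set

$$
\kappa=\max_x\sum_iw_{ix}(d),\qquad \rho=\frac{\mathrm E\|W(Z)\|_2^2}{\kappa Nv}.
$$

The number $\rho$ measures the overlap of the averaging regions. For uniform averages over disjoint regions of equal size, $\rho=1$ under every design. If the regions have equal size and each cell lies in at most $k$ of them, then $\rho\ge1/k$ under Bernoulli assignment.

Let $\mathcal P=\{\pi:\|\pi\|_\infty\le\kappa\sigma\}$, which contains the payments in C4 for $L=1$. Define the minimax risk

$$
\mathcal R=\inf_{\varphi,\ \widehat\tau}\ \sup_{Y(\cdot,\cdot)}\ \mathrm E\Big[\big(\widehat\tau-\mathrm{AME}(d;\varphi)\big)^2\Big].
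$$

The supremum is over potential outcomes satisfying C2 and C3. The infimum is over all random payment rules drawn independently of $Z$, and all estimators based on the rule, the assignment and the entire outcome map.

**Proposition 4 (Minimax risk).** *Let $0<\sigma\le B/2$. For every $N$ and every design satisfying C1,*

$$
2^{-15}\rho^2\,\Psi(B/\sigma)\ \le\ \mathcal R\ \le\ \frac{16}{v^2}\,\Psi(B/\sigma).
$$

*Moreover, for every random rule and estimator, some economy satisfies*

$$
\Pr\Big(|\widehat\tau-\mathrm{AME}(d;\varphi)|\ge\frac{\rho\sqrt{r_0}}{256}\Big)\ge\frac{3v}{512},\qquad r_0=\min\Big\{1,\frac{B}{4\sigma}\sqrt{\frac vN}\Big\}.
$$

*Both lower bounds hold within the class of efficient economies in which $Y$ is smooth in $\pi$ and $\theta\mapsto\mathrm{AME}(d;\theta)$ has Lipschitz constant at most $\rho/(4\sigma)$.*

Three consequences follow when $p$ is fixed and $\rho$ is bounded away from zero.

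First, uniformly consistent estimation is possible if and only if $\Psi(B/\sigma)\to0$.

Second, Bernoulli, complete and stratified randomization all have risk of order $\min\{1,B/(\sigma\sqrt N)\}$, and no design does better. The lower bound in probability shows that the slow rate is not driven by events of vanishing probability.

Third, the supplement is necessary. Take $\varphi\equiv0$ and apply the lower bound with $\sigma$ small enough that $r_0=1$. The risk is then bounded away from zero for all $N$. By (2), the tables $Y(\cdot,0)$ that produce this risk extend to efficient economies on any payment set.

The reason for the upper bound is as follows. The supplement pays the economy in proportion to the estimator, so the law of supply makes the estimator nondecreasing in $\theta$. Suppose that at some $\theta$ the estimator takes two values a distance $e$ apart, each with substantial probability. Under Bernoulli assignment, about $\sqrt N$ switches connect the two events, and these are worth about $B\sqrt N$. Raising $\theta$ by $h$ favors the higher value by about $Nhe$, which outweighs the switches once $h$ exceeds $B/(e\sqrt N)$ in order. A bounded monotone function can rise by $e$ only about $1/e$ times. The values of $\theta$ with error $e$ therefore have total length of order at most $B/(e^2\sqrt N)$. Lemma A.2 gives the rigorous version.

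## 6 Extensions

### 6.1 The effect of the unmodified program

A nonrandom supplement yields bounds on the AME at other payment levels. Take $L=1$, and write $\widehat\tau_{\rm HT}(d;t)$ for the estimator when the experiment uses $\varphi_t$.

**Proposition 5 (Comparison across payments).** *Assume Bernoulli assignment, C2 and C3, and let $\mathcal P$ contain the payment maps in C4. For $-\sigma\le t<s\le\sigma$ and $\alpha\in(0,1)$, put*

$$
e=\frac{B+2\sigma}{v(s-t)}\sqrt{\frac{\log(1/\alpha)}{2N}}.
$$

*Each of the following holds with probability at least $1-\alpha$:*

$$
\mathrm{AME}(d;s)\ge\widehat\tau_{\rm HT}(d;t)-e,\qquad\qquad \mathrm{AME}(d;t)\le\widehat\tau_{\rm HT}(d;s)+e.
$$

This gives a way to rule out displaced clearing, which is a negative effect on forest cover at distance $d$. The agency runs the experiment with $t=-\sigma$, which slightly encourages displacement. Taking $s=0$ gives a lower confidence bound for the AME of the *unmodified* program. The bound may be conservative, but its sampling margin is of order $N^{-1/2}$ and it holds under unlimited interference.

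The proposition also applies to experiments run without a supplement. Suppose that $|\mathrm{AME}(d;\theta)-\mathrm{AME}(d;0)|\le\Lambda|\theta|$. Using $(t,s)=(0,h)$ and $(-h,0)$ for any fixed $0<h\le\sigma$ gives

$$
|\widehat\tau_{\rm HT}(d;0)-\mathrm{AME}(d;0)|\le\Lambda h+\frac{B+2\sigma}{vh}\sqrt{\frac{\log(2/\alpha)}{2N}}
$$

with probability at least $1-\alpha$. With $h$ of order $N^{-1/4}$, the original design and estimator of Wang et al. converge at rate $N^{-1/4}$. Only the estimand needs to be stable, and individual outcomes may be discontinuous. Proposition 4 with $\varphi\equiv0$ shows that this rate is sharp when $\Lambda\ge\rho/(4\sigma)$.

### 6.2 Other linear estimators

The upper bound uses little about circle averages.

**Proposition 6 (General weights).** *Let $W:\{0,1\}^N\to\mathbb R^{\mathcal X}$ be any map with*

$$
\|W(z)\|_1\le N,\qquad \|W(z)-W(z')\|_1\le|z-z'|.
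\tag{4}
$$

*Use the payments $\theta W(Z)\in\mathcal P$, with $\theta$ uniform on $[-\sigma,\sigma]$ and independent of $Z$. Under C2 and C3, for any design, $T=\langle W(Z),Y\rangle/N$ satisfies*

$$
\mathrm E[\operatorname{Var}(T\mid\theta)]\le32\,\Psi(2+B/\sigma).
$$

After rescaling by a constant, (4) covers the exposure-mapping estimators of Aronow and Samii (2017) with $N$ outcome units. It suffices that each node enters a bounded number of exposures and that exposure probabilities are bounded below. Under the designs of Proposition 3(i), these estimators concentrate around the expected exposure effects of Sävje (2024), however badly the mapping is misspecified.

### 6.3 Departures from the law of supply

Supply may bend backward, and economies may fall short of their optimum.

**Proposition 7 (Approximate law of supply).** *Assume Bernoulli assignment, C2 and C4 with $L=1$. Replace the right side of C3 by $-B|z-z'|-\lambda\|\pi-\pi'\|_2^2-\epsilon N$, where $\lambda,\epsilon\ge0$. Then the mean squared error of $\widehat\tau_{\rm HT}(d)$ is at most*

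$$
\frac{8(1+4\lambda\kappa\sigma)}{v^2\sigma}\Big\{(B+2\sigma+2\lambda\kappa\sigma^2)\sqrt{v/N}+\epsilon\Big\}.
$$

Backward-bending responses of bounded slope thus leave the rate unchanged. The term $\epsilon$ covers economies that miss the maximum in Proposition 1(i) by at most $\epsilon/2$ per node.

## 7 Conclusion

Spatial spillover effects can be estimated without any limit on how far they travel. The law of supply, bounded stakes and a small random payment suffice. The resulting rate is $N^{-1/4}$, and the standard designs and estimators already attain it.

The approach has limits. The experimenter must be able to price the outcome at the distances of interest, or else assume that the AME is stable in such prices. The intervals of Proposition 2 concern the program with the supplement actually drawn. The constants are large: for Bernoulli assignment with $p=1/2$, $L=1$ and $\sigma=B/2$, the bound on root mean squared error is $16N^{-1/4}$, which is uninformative for a few hundred villages. Sharp constants and the optimal dependence on $L$ remain open.

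## Appendix A: Analytical Results

We use two standard inequalities. Let the $Z_i$ be independent Bernoulli($p$) variables, and let $|f(z)-f(z')|\le|z-z'|$. The Efron–Stein and bounded differences inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.2) give

$$
\operatorname{Var}f(Z)\le Nv,\qquad \Pr\big(f(Z)\le\mathrm Ef(Z)-c\big)\le e^{-2c^2/N}\quad(c\ge0).
\tag{5}
$$

If a random vector $V$ vanishes with probability at least $1/2$, the Cauchy–Schwarz inequality gives

$$
\|\mathrm EV\|^2\le\tfrac12\mathrm E\|V\|^2\le\mathrm E\|V-\mathrm EV\|^2.
\tag{6}
$$

The weights in (1) satisfy (4), because $\sum_xw_{ix}(d)=1$.

### A.1 Proof of Proposition 1

Write $Y=Y(z,\pi)$ and $Y'=Y(z',\pi')$.

(i) Since $Y$ remains feasible at $(z,\pi')$ and $Y'$ remains feasible at $(z',\pi)$,

$$
\Pi(z,\pi')\ge\Pi(z,\pi)+\langle Y,\pi'-\pi\rangle,\qquad \Pi(z',\pi)\ge\Pi(z',\pi')+\langle Y',\pi-\pi'\rangle.
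$$

Adding these gives

$$
\langle Y-Y',\pi-\pi'\rangle\ge[\Pi(z,\pi)-\Pi(z',\pi)]+[\Pi(z',\pi')-\Pi(z,\pi')]\ge-B|z-z'|.
$$

(ii) Use $y=Y'$ in the equilibrium condition for $Y$ and $y=Y$ in the condition for $Y'$. Adding the two and applying monotonicity gives

$$
\langle Y-Y',\pi-\pi'\rangle\ge-\langle g(Y,z)-g(Y',z'),Y-Y'\rangle\ge-\langle g(Y',z)-g(Y',z'),Y-Y'\rangle.
$$

The last expression is at least $-B|z-z'|$, since $\|Y-Y'\|_\infty\le1$. ∎

### A.2 Results on the Horvitz–Thompson estimator

Fix $l$ and all coordinates of $\theta$ other than $\theta_l$. Write $W^k(z)=W(z;d_k)$. With $\theta_l=t$, define

$$
G(t,z)=\frac1N\big\langle W^l(z),\,Y(z,\varphi_\theta(z))\big\rangle.
$$

Then $G(t,Z)=v\,\widehat\tau_{\rm HT}(d_l)$, and $G$ takes values in $[-p,1-p]$.

**Lemma A.1.** *Under C2 and C3, for $-\sigma\le t<s\le\sigma$ and all $z,z'$,*

$$
(s-t)\{G(t,z)-G(s,z')\}\le K|z-z'|/N.
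$$

*Proof.* Let $\pi,Y$ be the payments and outcomes at $(t,z)$, and $\pi',Y'$ those at $(s,z')$. Put $D^k=W^k(z')-W^k(z)$. Expanding both sides verifies the identity

$$
\langle Y'-Y,\pi'-\pi\rangle=N(s-t)\{G(s,z')-G(t,z)\}+\langle tY'-sY,D^l\rangle+\sum_{k\ne l}\theta_k\langle Y'-Y,D^k\rangle.
$$

We have $\|D^k\|_1\le|z-z'|$, $\|tY'-sY\|_\infty\le2\sigma$ and $\|Y'-Y\|_\infty\le1$. The last two terms therefore total at most $(L+1)\sigma|z-z'|$. The left side is at least $-B|z-z'|$ by C3. ∎

The next lemma converts this comparison into a variance bound.

**Lemma A.2.** *Let $G$ be any measurable function on $[-\sigma,\sigma]\times\{0,1\}^N$ with values in a closed interval $J$ of length 1. Suppose that, for some $K,\epsilon\ge0$,*

$$
(s-t)\{G(t,z)-G(s,z')\}\le K|z-z'|/N+\epsilon\quad\text{for all }t<s\text{ and all }z,z'.
\tag{7}
$$

*Then, for any design,*

$$
\frac1{2\sigma}\int_{-\sigma}^{\sigma}\operatorname{Var}G(t,Z)\,dt\le8\{\Psi(K/\sigma)+\epsilon/\sigma\}.
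$$

*Proof.* Let $m(t)$ be a measurable choice of median of $G(t,Z)$, such as the smallest one. Put $g(t)=\inf_{s\ge t}m(s)$. Then $g$ is nondecreasing, takes values in $J$, and satisfies $g\le m$. For $y\in J$, let

$$
T_y(z)=\Big\{t:\ g(t)<y\le\tfrac12\big(g(t)+G(t,z)\big)\Big\}.
$$

Integrating first over $y$ gives

$$
\int_{-\sigma}^\sigma\big(G(t,z)-g(t)\big)_+^2\,dt=8\int_J\int_{T_y(z)}\big(y-g(t)\big)\,dt\,dy.
\tag{8}
$$

Fix $y$. If $m\ge y$ everywhere, then $T_y(z)$ is empty. Otherwise let $s^*=\sup\{s:m(s)<y\}$, and choose $s_n\to s^*$ with $m(s_n)<y$. There are finitely many sets of assignments, so along a subsequence the set

$$
A=\{z':G(s_n,z')<y\}
$$

does not depend on $n$. It has probability at least $1/2$, and it does not depend on $z$.

Now fix $z$, and let $z'$ be a nearest point of $A$. Every $t\in T_y(z)$ satisfies $t\le s^*$ and

$$
y-g(t)\le G(t,z)-y\le G(t,z)-G(s_n,z').
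$$

If $t<s^*$, apply (7) with $s=s_n$ and let $n\to\infty$. This yields

$$
(s^*-t)\big(y-g(t)\big)\le K\operatorname{dist}(z,A)/N+\epsilon,
$$

which also holds trivially at $t=s^*$. Because $g$ is nondecreasing, the left side bounds the integral of $y-g$ over $T_y(z)\cap[t,s^*]$. Letting $t$ decrease to $\inf T_y(z)$ within $T_y(z)$ gives the same bound for the integral over all of $T_y(z)$.

That integral is also at most $\sigma$, since $y-g\le1/2$ on $T_y(z)$. Hence

$$
\mathrm E\int_{T_y(Z)}\big(y-g(t)\big)\,dt\le\mathrm E\min\{\sigma,K\operatorname{dist}(Z,A)/N\}+\epsilon\le\sigma\Psi(K/\sigma)+\epsilon.
$$

By (8) and $g\le m$,

$$
\mathrm E\int_{-\sigma}^{\sigma}\big(G(t,Z)-m(t)\big)_+^2\,dt\le8\{\sigma\Psi(K/\sigma)+\epsilon\}.
$$

The function $-G(-t,z)$ also satisfies (7) and has median $-m(-t)$, so the negative part obeys the same bound. Add the two bounds, use $\operatorname{Var}G(t,Z)\le\mathrm E(G(t,Z)-m(t))^2$, and divide by $2\sigma$. ∎

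**Proof of Proposition 2.** By unbiasedness, the mean squared error given $\theta$ is $v^{-2}\operatorname{Var}G(\theta_l,Z)$. Apply Lemmas A.1 and A.2 with $\epsilon=0$, and average over the other coordinates of $\theta$. Markov's inequality and a union bound over $l$ give the coverage statement. ∎

### A.3 Proof of Proposition 3

(i) Let $f(z)=\operatorname{dist}(z,A)$, where $\Pr(Z\in A)\ge1/2$. By (6), $(\mathrm Ef)^2\le\operatorname{Var}f$. Under Bernoulli assignment, (5) gives $\mathrm Ef\le\sqrt{Nv}$.

Under complete or stratified randomization, reveal the treated nodes one at a time as draws without replacement, stratum by stratum. Two possible values of the next draw lead to conditional distributions of $Z$ that are related by a transposition of two nodes. A transposition changes $f$ by at most 2. Each increment of the Doob martingale of $f$ thus has conditional range at most 2, and conditional variance at most 1. Hence $\operatorname{Var}f\le N$. In both cases the claim follows from $\min\{1,uf/N\}\le uf/N$.

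(ii) Let $Z'$ be an independent copy of $Z$. Since $\mathrm E|Z-Z'|=2vN$ and $|Z-Z'|\le N$, we have $\Pr(|Z-Z'|\ge vN)\ge v$.

Let $f(z)=\sum_ie_iz_i$, where the $e_i$ are independent fair signs. A sum of $n$ fair signs has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt n/2$ with probability at least $3/16$. Some fixed choice of signs therefore gives

$$
\Pr\big(|f(Z)-f(Z')|\ge\sqrt{vN}/2\big)\ge3v/16.
$$

If $m$ is a median of $f(Z)$, it follows that $|f(Z)-m|\ge\sqrt{vN}/4$ with probability at least $3v/32$. Since $|f(z)-f(z')|\le|z-z'|$, one of the sets $A=\{f\le m\}$ and $A=\{f\ge m\}$ satisfies

$$
\Pr(Z\in A)\ge\tfrac12,\qquad \Pr\big(\operatorname{dist}(Z,A)\ge\sqrt{vN}/4\big)\ge3v/64.
\tag{9}
$$

This proves the bound. ∎

### A.4 Proof of Proposition 4

The upper bound follows from Proposition 2, because $K=B+2\sigma\le2B$, $\Psi$ is nondecreasing, and $\Psi(2u)\le2\Psi(u)$.

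For the lower bounds we may assume $\rho>0$. We construct supply curves with a small ripple whose amplitude depends on the assignment. One observation cannot separate the ripple from the level of the curve.

**Step 1: The ripple.** Fix a set $A$ with $\Pr(Z\in A)\ge1/2$, and put

$$
r(z)=\min\Big\{1,\frac{B\operatorname{dist}(z,A)}{\sigma N}\Big\}.
$$

Let $\Gamma$ be one of the two grids $\Gamma_c=\{0\}\cup\{c\,4^k:k\in\mathbb Z\}$, $c\in\{1,2\}$. Let $\psi(z)$ be the distance from $r(z)$ to $\Gamma$. When $r(z)>0$, let $\Delta(z)^2$ be the smallest grid point that is at least $r(z)$, so that $\psi\le r\le\Delta^2<4r$. Define

$$
H(t,z)=\psi(z)\Big(\cos\frac t{\Delta(z)},\ \sin\frac t{\Delta(z)}\Big)\in\mathbb R^2,
$$

and set $H=0$ when $r(z)=0$. In the Euclidean norm,

$$
\|\partial_tH\|\le1,\qquad\|\partial_t^2H\|\le1,\qquad\|H(t,z)-H(t,z')\|\le|r(z)-r(z')|.
\tag{10}
$$

The first two bounds follow from $\psi\le r\le\min\{1,\Delta^2\}$. For the third, if $\Delta(z)=\Delta(z')$, the norm equals $|\psi(z)-\psi(z')|$. Otherwise a grid point lies weakly between $r(z)$ and $r(z')$, and the norm is at most $\psi(z)+\psi(z')\le|r(z)-r(z')|$.

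The quantity $q_c(z)=\|\partial_tH(t,z)\|^2$, computed with the grid $\Gamma_c$, does not depend on $t$. We claim that

$$
q_1(z)+q_2(z)\ge r(z)/32.
\tag{11}
$$

Indeed, suppose $2^j\le r<2^{j+1}$. The distances from $r$ to the two grids are $r-2^j$ and $\min\{2^{j+1}-r,\ r-2^{j-1}\}$. Their sum is at least $r/2$, so their squares sum to at least $r^2/8$. Dividing by $4r$ gives (11).

**Step 2: The economies.** For $a\in[-2,2]$ and a unit vector $\eta\in\mathbb R^2$, define

$$
F(t,z)=\tfrac18\big\{at+\tfrac12t^2+\langle\eta,H(t,z)\rangle\big\},\qquad t(z,\pi)=\frac{\langle\pi,W(z)\rangle}{\kappa\sigma N}.
$$

For $\pi\in\mathcal P$, (4) gives $|t(z,\pi)|\le1$ and $|t(z,\pi)-t(z',\pi)|\le|z-z'|/N$. For $|t|\le1$, (10) gives $|\partial_tF|\le1/2$ and $0\le\partial_t^2F\le1/4$. Set

$$
\Pi(z,\pi)=\tfrac12\sum_x\pi_x+\sigma N\,F\big(t(z,\pi),z\big),
$$

$$
Y(z,\pi)=\nabla_\pi\Pi(z,\pi)=\tfrac12\mathbf 1+\partial_tF\big(t(z,\pi),z\big)\frac{W(z)}\kappa.
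$$

Since $|W_x|\le\kappa$, C2 holds. The function $\Pi$ is smooth and convex in $\pi$, and

$$
|\Pi(z,\pi)-\Pi(z',\pi)|\le\Big(\frac\sigma2+\frac B8\Big)|z-z'|\le\frac B2|z-z'|.
$$

Put $U(y,z)=\min_{\pi\in\mathcal P}\{\Pi(z,\pi)-\langle\pi,y\rangle\}$. Then $U(y,z)+\langle\pi,y\rangle\le\Pi(z,\pi)$, with equality at $y=Y(z,\pi)$ by convexity. The economy is therefore efficient, and C3 holds by Proposition 1.

By (3) and $\mathrm E\sum_xW_x(Z)=0$, any rule $\varphi$ has

$$
\mathrm{AME}(d;\varphi)=\frac{1}{\kappa Nv}\,\mathrm E\Big[\|W(Z)\|_2^2\ \partial_tF\big(t(Z,\varphi(Z)),Z\big)\Big].
\tag{12}
$$

Under $\varphi_\theta$, we have $0\le\partial t/\partial\theta=\|W\|_2^2/(\kappa\sigma N)\le1/\sigma$. Thus (12) has Lipschitz constant at most $\rho/(4\sigma)$ in $\theta$.

**Step 3: The posterior.** Draw $a$ uniformly from $[-2,2]$ and, independently, $\eta$ uniformly from the unit circle. Condition on the rule $\varphi$. Write

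$$
t_z=t(z,\varphi(z)),\qquad V(z)=\partial_tH(t_z,z).
$$

Let $\bar t$ and $\bar V$ be their averages under weights proportional to $\Pr(Z=z)\|W(z)\|_2^2$. None of these quantities depends on $(a,\eta)$.

Given $Z$, the observed map is a function of $X=a+\langle\eta,V(Z)\rangle$, so we may reveal $X$ to the estimator. Equation (12) becomes

$$
\mathrm{AME}(d;\varphi)=\frac\rho8\big\{a+\bar t+\langle\eta,\bar V\rangle\big\}=\frac\rho8\big\{X+\bar t+\langle\eta,\bar V-V(Z)\rangle\big\}.
\tag{13}
$$

Since $\|V\|\le1$, the density of $X$ given $(Z,\eta)$ equals $1/4$ throughout $[-1,1]$. The event $|X|\le1$ therefore has probability $1/2$ given $Z$. On this event, $\eta$ remains uniform given $(Z,X)$. The posterior variance of (13) is then $\rho^2\|\bar V-V(Z)\|^2/128$.

It follows that every estimator has Bayes risk at least

$$
\frac{\rho^2}{256}\,\mathrm E\|V(Z)-\bar V\|^2\ \ge\ \frac{\rho^2}{256}\,\mathrm E\|V(Z)-\mathrm EV(Z)\|^2\ \ge\ \frac{\rho^2}{512}\,\mathrm Eq_c(Z).
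$$

The last step uses (6), since $V$ vanishes on $A$.

Choose $A$ to attain $\mathrm Er(Z)=\Psi(B/\sigma)$. By (11), one of the grids has $\mathrm Eq_c(Z)\ge\Psi(B/\sigma)/64$. Neither choice depends on $\varphi$. Averaging over $\varphi$ gives $\mathcal R\ge2^{-15}\rho^2\Psi(B/\sigma)$.

**Step 4: The bound in probability.** Choose $A$ as in (9) instead. Then $r(Z)\ge r_0$ with probability at least $3v/64$. By (11), one of the grids gives $\|V(Z)\|\ge\sqrt{r_0}/8$ with probability at least $3v/128$. Also, $V(Z)=0$ with probability at least $1/2$. Whatever the value of $\bar V$, therefore,

$$
\Pr\big(\|\bar V-V(Z)\|\ge\sqrt{r_0}/16\big)\ge3v/128.
$$

When this event occurs and $|X|\le1$, the posterior law of (13) is a translate of $R\cos\omega$, with $\omega$ a uniform angle and $R\ge\rho\sqrt{r_0}/128$. An interval of length $R$ contains at most half the mass of this law. The error is thus at least $\rho\sqrt{r_0}/256$ with prior-averaged probability at least $\frac{3v}{128}\cdot\frac12\cdot\frac12$. The same bound must then hold for some fixed $(a,\eta)$. ∎

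### A.5 Results for the extensions

**Proof of Proposition 5.** Here $K=B+2\sigma$. Let

$$
A=\{z':G(s,z')\le\mathrm EG(t,Z)-ve\},
$$

and suppose that $A$ is nonempty. For each $z$, Lemma A.1 with $z'$ a nearest point of $A$ gives

$$
G(t,z)\le\mathrm EG(t,Z)-ve+\frac{K\operatorname{dist}(z,A)}{N(s-t)}.
$$

Taking expectations,

$$
\mathrm E\operatorname{dist}(Z,A)\ge\frac{Nve(s-t)}K=\sqrt{\frac{N\log(1/\alpha)}2}.
$$

By (5), $\Pr(Z\in A)=\Pr(\operatorname{dist}(Z,A)=0)\le\alpha$. This proves the second inequality. Applying the argument to $-G(-t,z)$ proves the first. ∎

**Proof of Proposition 6.** The proof of Lemma A.1 uses only the second property in (4), so it applies to these weights. By the first property, $G$ takes values in $[-1,1]$. Apply Lemma A.2 to $G/2$, with $K=B+2\sigma$ and $\epsilon=0$. ∎

**Proof of Proposition 7.** In the notation of Lemma A.1,

$$
\pi'-\pi=(s-t)W(z)+s\{W(z')-W(z)\}.
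$$

The entries of $W(z)$ and of $W(z')-W(z)$ are at most $\kappa$ in absolute value. Together with (4), this gives

$$
\|\pi'-\pi\|_2^2\le2\kappa N(s-t)^2+2\kappa\sigma^2|z-z'|.
$$

Put $K'=B+2\sigma+2\lambda\kappa\sigma^2$. The identity in Lemma A.1 now yields

$$
(s-t)\{G(t,z)-G(s,z')\}\le K'|z-z'|/N+\epsilon+2\lambda\kappa(s-t)^2.
$$

Let $R=1+4\lambda\kappa\sigma$. The function $\{G(t,z)+2\lambda\kappa t\}/R$ takes values in an interval of length 1 and satisfies (7) with constants $K'/R$ and $\epsilon/R$. Its variance at each $t$ is $\operatorname{Var}G(t,Z)/R^2$. Lemma A.2 and Proposition 3(i) give

$$
\frac1{2\sigma}\int_{-\sigma}^\sigma\operatorname{Var}G(t,Z)\,dt\le\frac{8R}{\sigma}\Big\{K'\sqrt{v/N}+\epsilon\Big\}.
$$

Dividing by $v^2$ completes the proof. ∎
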